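\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\closure}{clo}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\Gt}{\mathrm{G}_2}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{The S-Procedure on Orbits via Slice Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yakubovich's S-Lemma is a statement about affine functions on the rank-one projections, which form an orbit of the rotation group. We ask which irreducible representations of compact connected Lie groups satisfy the S-Lemma with $m$ constraints on every orbit. For $m\geq 2$ we give a complete answer: they are the polar representations whose root multiplicities are at least $m$. For $m=1$ and a simple group they are exactly the polar representations. For $m=1$ and a general group we settle every irreducible representation apart from two explicit series and one further representation, which we leave undecided. The positive cases include two representations, built from $\Gt$ and $\Spin(7)$, that are neither polar nor taut. The proofs rest on the fact that a compact subset of a sphere satisfies the S-Lemma if and only if every local maximum of a linear form on it is global.
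\end{abstract}

\section{Introduction}

The homogeneous {\em S-Lemma} of Yakubovich \cite{Yakubovich} concerns two real quadratic forms $g$ and $h$, where $h$ takes a positive value. It says that if $h(x)\geq0$ implies $g(x)\geq0$, then $g-\xi h$ is positive semidefinite for some $\xi\geq0$. Real forms admit only one constraint $h$, while Hermitian forms admit two \cite{Fradkov}. Hauser \cite{Hauser} derived the S-Lemma from a weak convexity property of the planar projections of a set of rank-one matrices, and he traced the restriction to one constraint to the loss of this property in dimension three.

This leaves the questions of which other nonconvex sets have an S-Lemma, and of what determines the number of constraints. Quadratic forms on the unit sphere are the affine functions on $\{xx^{\T}-I/n:\,\|x\|=1\}$, and this set is an orbit of an irreducible representation of $\SO(n)$. We study both questions for all irreducible representations of compact connected Lie groups.

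\begin{definition}\label{def}
Let $m\geq1$. A nonempty compact subset $C$ of a Euclidean space is an {\em $S_m$-set} if the following holds for all affine functions $\psi,\phi_1,\dots,\phi_m$ such that $\phi_1,\dots,\phi_m$ are simultaneously positive at some point of $C$. If $\psi\geq0$ on $\{x\in C:\,\phi_i(x)\geq0\;\forall i\}$, then there exist $\xi_i\geq0$ such that $\psi-\sum_i\xi_i\phi_i\geq0$ on $C$. An orthogonal representation is an {\em $S_m$-module} if all of its orbits are $S_m$-sets.
\end{definition}

A representation $V$ is {\em polar} if it has the same orbits as the isotropy representation of a Riemannian symmetric space \cite{Dadok}. In this case we write $m_\alpha$ for the sum of the multiplicities of $\alpha$ and $2\alpha$, where $\alpha$ is a simple restricted root, and we set $m(V):=\min_\alpha m_\alpha$. We also need three lists of representations, in which $n\geq2$ and $p\geq4$:
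\begin{itemize}
\item[(A)] $\SO(2)\times\Spin(9)$ on $\R^2\otimes\R^{16}$, $\Un(2)\times\Sp(n)$ on $\C^2\otimes\C^{2n}$, and $\SU(2)\times\Sp(n)$ on $S^3\C^2\otimes_{\Hq}\Hq^n$,
\item[(B)] $\SO(3)\times\Gt$ on $\R^3\otimes\R^7$, and $\SO(4)\times\Spin(7)$ on $\R^4\otimes\R^8$,
\item[(C)] $\Un(3)\times\Sp(n)$ on $\C^3\otimes\C^{2n}$, $\Un(p)\times\Sp(2)$ on $\C^p\otimes\C^4$, and $\Sp(1)\times\Spin(11)$ on $\Hq^{16}$.
\end{itemize}

\begin{theorem}\label{main}
Let a compact connected Lie group $G$ act orthogonally and irreducibly on a Euclidean space $V$ with $\dim V\geq2$.
\begin{itemize}
\item[i)] For $m\geq2$, $V$ is an $S_m$-module if and only if it is polar and $m\leq m(V)$.
\item[ii)] If $G$ is simple, then $V$ is an $S_1$-module if and only if it is polar.
\item[iii)] If $V$ is polar or belongs to {\rm(A)} or {\rm(B)}, then it is an $S_1$-module. Conversely, if $V$ is an $S_1$-module, then it is polar or has the same orbits as a member of {\rm(A)}, {\rm(B)} or {\rm(C)}.
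\end{itemize}
\end{theorem}

We have not been able to decide whether the members of (C) are $S_1$-modules, so the classification for $m=1$ is complete only up to that list. Reducible representations are not classified here.

The tables of symmetric spaces \cite{Helgason} make part i) explicit. A group that is transitive on the unit sphere of $\R^n$ has $m(V)=n-1$. The other cases with $m(V)\geq2$ are as follows.
\begin{center}
\begin{tabular}{lc}
$V$ & $m(V)$\\ \hline
compact simple Lie algebras; complex $p\times q$ matrices, $2\leq p<q$ & 2\\
quaternionic $p\times p$ matrices, $p\geq2$ & 3\\
quaternionic $p\times q$ matrices, $2\leq p<q$ & 4\\
traceless Hermitian quaternionic matrices & 4\\
skew-symmetric complex matrices of odd order at least $5$ & 4\\
the half-spin module $\C^{16}$ of $\Spin(10)$ & 6\\
traceless Hermitian $3\times3$ octonionic matrices & 8
\end{tabular}
\end{center}
Thus the numbers one and two in the real and the Hermitian S-Lemma are root multiplicities. In the setting of Theorem \ref{main}, more than eight constraints are admissible on all orbits only if the nonzero orbits are spheres.

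The history of the S-Lemma is surveyed in \cite{Polik}. Its extensions to orbits have mostly taken the form of sufficient conditions for the convexity of linear images. Westwick \cite{Westwick} treated unitary orbits of Hermitian matrices, Faybusovich \cite{Faybusovich} Euclidean Jordan algebras, and Ramachandran, Shu \& Wang \cite{RSW} the rotation group. The most general planar result that we know is due to Luan \& Tam \cite{Luan}. They prove that an orbit of an irreducible representation of dimension greater than two has convex planar images if it has the {\em two-piece property}, that is, if it meets every closed half-space in a connected set. This covers the {\em taut} representations, whose orbits carry only perfect Morse functions among their nondegenerate height functions. By Gorodski \& Thorbergsson \cite{GT,GT2}, the taut irreducible representations are exactly the polar ones and those of (A).

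In this paper we address the converse. We show that on a sphere the two-piece property is necessary for the S-Lemma, and that the $S_m$-property passes to slice representations. The members of (B) show that tautness is not necessary.

The work closest to ours in method is \cite{GT}. Like its authors, we combine an argument of Kuiper \cite{Kuiper} on osculating spaces with slice representations and a variant of an invariant of Dadok \cite{Dadok}. Their proofs may use all Betti numbers of an orbit, whereas the S-Lemma controls only local maxima. We therefore carry out the elimination independently, and take from their work only the tautness of (A).

\subsection{Notation}

We write $\conv(C)$ for the convex hull of $C$, and $\hom(C):=\{\tau x:\,\tau\geq0,\,x\in C\}$. Following \cite{Hauser}, but in any dimension, we call $C$ {\em homogenization-convex} if $\closure[\hom(C)]$ is convex. A {\em top set} of $C$ is the set of maximizers on $C$ of a linear form.

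The group $G$ is always compact and connected, with Lie algebra $\g$. After passing to a finite cover it is a product of a torus and simple groups. The {\em slice} of $V$ at $p$ is the space $N:=(\R p+\g p)^{\perp}$, regarded as a module for the identity component $H$ of the isotropy group $G_p$. We write $\cU^k$ for the real span of the products of at most $k$ elements of $\g$, and $\cU^k_{\C}$ for their complex span.

An irreducible complex module is of {\em real} or {\em quaternionic type} if it has a nonzero invariant symmetric or skew bilinear form. An irreducible real module $V$ is of {\em real type} if $V_{\C}$ is irreducible. An irreducible summand of $V_{\C}$ that is not of real type is, as a real module, isomorphic to an irreducible submodule of $V$. Weights of classical groups are written in the coordinates $e_i$ of \cite{Bourbaki}, with trailing zeros omitted, and $\lambda^*$ is the highest weight of the dual module. The line with character $\chi$ is $\C_\chi$.

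We use two classical lists. First, the connected groups that are transitive on spheres are $\SO(p)$, $\SU(p)$, $\Un(p)$, $\Sp(n)$, $\Sp(n)\Un(1)$, $\Sp(n)\Sp(1)$, $\Gt$, $\Spin(7)$ and $\Spin(9)$ \cite[7.13]{Besse}. Those of real type have the following isotropy modules at a unit vector $x$.
\begin{equation}\label{spheres}
\begin{array}{lll}
\text{group}&\text{isotropy group}&x^\perp\\ \hline
\SO(p),\ p\geq3&\SO(p-1)&\R^{p-1}\\
\Gt&\SU(3)&\C^3\\
\Spin(7)&\Gt&\R^7\\
\Spin(9)&\Spin(7)&\R^7\oplus\R^8\\
\Sp(n)\Sp(1),\ n\geq2&\Sp(n-1)\Sp(1)&\R^3\oplus\Hq^{n-1}
\end{array}
\end{equation}
Second, in addition to isotropy representations and groups transitive on spheres, the following are polar \cite{EH}: $\SU(p)\times\SU(q)$ on $\C^p\otimes\C^q$ for $p\neq q$, $\SU(2k+1)$ on $\Lambda^2\C^{2k+1}$, $\Spin(10)$ on $\C^{16}$, $\SO(2)\times\Gt$ on $\R^2\otimes\R^7$, and $\SO(p)\times\Spin(7)$ on $\R^p\otimes\R^8$ for $p=2,3$.

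\section{Homogenization-Convexity of Orbits}

In the next two lemmas, $C$ is a nonempty compact subset of a sphere centred at the origin of $V$. Every point of $C$ is then an extreme point of $\conv(C)$.

\begin{lemma}\label{equiv}
The following conditions are equivalent:
\begin{itemize}
\item[i)] $C$ is an $S_m$-set.
\item[ii)] $F(C)$ is homogenization-convex for every affine map $F:V\to\R^{m+1}$.
\item[iii)] For all $y\in\conv(C)$ and all linear maps $A:V\to\R^m$ and $\psi:V\to\R$, there exists $x\in C$ with $Ax=Ay$ and $\psi(x)\geq\psi(y)$.
\item[iv)] $\conv(C)$ has no face of dimension $1,\dots,m$.
\end{itemize}
\end{lemma}

\begin{proof}
iv)$\Rightarrow$iii): This is the argument of Dubins \cite{Dubins}. Let $x$ be an extreme point of $\conv(C)\cap A^{-1}(Ay)$ that maximizes $\psi$ on this set. The face of $\conv(C)$ that has $x$ in its relative interior has dimension at most $m$, for otherwise it would contain a segment through $x$ on which $A$ is constant. Hence this face is $\{x\}$, and $x\in C$.

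iii)$\Rightarrow$ii): Let $y\in\conv(C)$ with $F(y)\neq0$. In coordinates in which $F(y)=(0,\dots,0,1)$, condition iii) gives $x\in C$ with $F(x)=(0,\dots,0,c)$ and $c\geq1$. So $\hom(F(C))$ equals the convex set $\hom(F(\conv(C)))$.

ii)$\Rightarrow$i): Let $F=(\phi_1,\dots,\phi_m,\psi)$ satisfy the hypotheses of Definition \ref{def}. The convex cone $\closure[\hom(F(C))]$ misses the open cone $\{z:\,z_1,\dots,z_m>0>z_{m+1}\}$. Separation gives $\xi_0,\dots,\xi_m\geq0$, not all zero, with $\xi_0\psi-\sum_{i\geq1}\xi_i\phi_i\geq0$ on $C$. Evaluation at a point where all $\phi_i$ are positive shows that $\xi_0>0$.

i)$\Rightarrow$iv): By repeating constraints, $C$ is an $S_k$-set for $1\leq k\leq m$. We claim that, for $0\leq k\leq m$, affine functions $\phi_1,\dots,\phi_{k+1}$ that are positive at some $y\in\conv(C)$ are simultaneously positive at a point of $C$. This is clear for $k=0$. For $k\geq1$ choose $0<\varepsilon<\min_i\phi_i(y)$. By induction, $\phi_1-\varepsilon,\dots,\phi_k-\varepsilon$ are simultaneously positive at a point of $C$. If the claim failed, we would obtain $\xi_i\geq0$ with $-\phi_{k+1}-\sum_{i\leq k}\xi_i(\phi_i-\varepsilon)\geq0$ on $C$, and this is false at $y$. By compactness, the claim also holds with weak inequalities.

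Now let $y$ lie in the relative interior of a face $E$ of dimension $k\in\{1,\dots,m\}$. Choose affine functions $\phi_1,\dots,\phi_k$ whose only common zero on $E$ is $y$, and set $K:=\{x:\,\phi_i(x)\geq0\;\forall i\}$. For every linear $\psi$, the claim gives $x\in C\cap K$ with $\psi(x)\geq\psi(y)$. Hence $y$ is a convex combination, with positive weights, of points of $C\cap K$. These points lie in $E$ and are zeros of all $\phi_i$, so they equal $y$. Thus $y\in C$ is an extreme point, which is a contradiction.
\end{proof}

For one constraint there are two further characterizations. The link between ii) and iii) below is familiar from the theory of tight immersions \cite{Kuiper}. Our classification depends on the implication i)$\Rightarrow$ii).

\begin{lemma}\label{local}
The following conditions are equivalent:
\begin{itemize}
\item[i)] $C$ is an $S_1$-set.
\item[ii)] Every local maximum on $C$ of a linear form is a global maximum.
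\item[iii)] $C$ has the two-piece property.
\end{itemize}
\end{lemma}

\begin{proof}
i)$\Rightarrow$ii): Suppose that $p$ maximizes $\psi$ on an open neighbourhood $\Omega\subset C$ but not on $C$. Set $\psi_t:=\psi+t\langle\cdot,p\rangle$. For $t>0$, the point $p$ is the only maximizer of $\psi_t$ on $\Omega$. The continuous function $t\mapsto\max_{C\setminus\Omega}\psi_t-\psi_t(p)$ is positive at $0$ and negative for large $t$. At a zero $t>0$, the top set of $\psi_t$ is $\{p\}\cup Z$, where $Z$ is nonempty and compact and $p\notin Z$. Let $A:=\langle\cdot,p\rangle$, and choose $y$ on a segment from $p$ to $Z$ with $\max_ZA<Ay<Ap$. Lemma \ref{equiv} iii) gives a point $x$ of the top set with $Ax=Ay$, which is impossible.

ii)$\Rightarrow$iii): Suppose that $C\cap\{\psi\geq c\}$ is the disjoint union of nonempty compact sets $Z_1,Z_2$, where $Z_1$ contains a global maximizer $p$ of $\psi$. Let $\Omega$ be a compact neighbourhood of $Z_2$ in $C$ that misses $Z_1$. On its relative boundary we have $\psi<c$. For small $t>0$, the maximum of $\psi+t\langle\cdot,p\rangle$ on $\Omega$ is therefore a local maximum on $C$. It is not global, since the only global maximizer is $p$.

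iii)$\Rightarrow$i): We verify Lemma \ref{equiv} iii). Let $F:=(A,\psi):V\to\R^2$, and let $z$ be the highest point of $F(\conv(C))$ on the vertical line through $F(y)$. As a boundary point, $z$ lies on a supporting line. The points of $C$ that are mapped into this line form a top set $Z$, and $z\in\conv(F(Z))$. Since $Z$ is connected, $F(Z)$ is an interval, and so $z\in F(Z)$.
\end{proof}

When $v$ is a local maximizer of $\langle\cdot,w\rangle$ on an orbit $Gv$, differentiation along $\exp(tX)v$ gives
\begin{equation}\label{second}
\langle Xv,w\rangle=0\quad\text{and}\quad\langle Xv,Xw\rangle\geq0,\qquad\forall X\in\g.
\end{equation}
Our first example follows from known facts about symmetric spaces.

\begin{example}\label{polar}
An irreducible polar module $V$ with $\dim V\geq2$ is an $S_m$-module if and only if $m\leq m(V)$.
\end{example}

\begin{proof}
We may assume that $\g\oplus V$ is a Cartan decomposition. Let $\mathfrak a\subseteq V$ be maximal abelian, and let $V_\alpha\subset V$ be the restricted root spaces. If \eqref{second} holds, then $[v,w]=0$, so we may assume that $v,w\in\mathfrak a$. The inequality in \eqref{second} gives $\alpha(v)\alpha(w)\geq0$ for all roots, so that $v$ and $w$ lie in a common closed Weyl chamber. Every orbit meets a closed chamber exactly once. Hence $\langle v,w\rangle$ depends only on $Gv$ and $Gw$, and Lemma \ref{local} shows that $V$ is an $S_1$-module.

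Every face of $\conv(Gv)$ is exposed \cite{BGH}. Up to the action of $G$, it is therefore the convex hull of the top set $Z\ni v$ of a form $\langle\cdot,w\rangle$, with $v$ and $w$ in the closed positive chamber. Suppose that $Z\neq\{v\}$. As $Z$ is connected, the Hessian at $v$ is degenerate. Some positive root, and hence some simple root $\alpha$, then satisfies $\alpha(w)=0<\alpha(v)$. Thus $Z$ contains the compact manifold $G_wv$, of dimension at least $m_\alpha$, and the face has dimension greater than $m_\alpha$. By Lemma \ref{equiv}, $V$ is an $S_m$-module for $m\leq m(V)$.

Conversely, let $v$ be regular and let $w$ lie on the wall of $\alpha$ only. The component of $v$ in $G_wv$ is then a round sphere of dimension $m_\alpha$ in $v+(\R\alpha\oplus V_\alpha\oplus V_{2\alpha})$. It is a nondegenerate critical manifold, so it equals the connected set $Z$. This gives a face of dimension $m_\alpha+1$.
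\end{proof}

The next example is not taut. It contains an S-Lemma for affine functions on the orthonormal $4$-frames in $\R^8$ on which the Cayley form has a prescribed value. The proof reduces the action to that of a torus; the existence of such a reduction is known \cite{GL}.

\begin{example}\label{cayley}
The space $V=\R^{8\times4}$, on which $G=\Spin(7)\times\SO(4)$ acts by $(g,h)Y=gYh^{\T}$, is an $S_1$-module.
\end{example}

\begin{proof}
Identify $\R^8$ with $\C^4$. Then $\Spin(7)\supset\SU(4)$ is the stabilizer of the Cayley form $\Phi=\mathrm{Re}\det+\frac12\omega^2$, where $\omega$ is the K\"ahler form. It is transitive on orthonormal $3$-frames. The stabilizer of such a frame $(u_1,u_2,u_3)$ is $\SU(2)$, which acts on the orthogonal complement as on $\R\oplus\C^2$, and $\Phi(u_1,u_2,u_3,\cdot)$ is the coordinate in $\R$ \cite{HL}. Hence $Y$ is determined up to $\Spin(7)$ by $Y^{\T}Y$ and the value $\Phi(Y)$ on its columns. Its $G$-orbit is determined by the singular values $\sigma_1\geq\dots\geq\sigma_4$ and by $\Phi(Y)=\sigma_1\sigma_2\sigma_3\sigma_4\cos\theta(Y)$, where $\theta(Y)\in[0,\pi]$.

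Call $Y$ {\em generic} if $\sigma_1>\dots>\sigma_4>0$ and $0<\theta<\pi$. A generic point has a finite isotropy group. Every other isotropy group has positive dimension. Indeed, it contains $\SU(2)$ if $\sigma_4=0$ or $\theta\in\{0,\pi\}$, and its projection to $\SO(4)$ contains a circle if two singular values coincide.

Let $D\subset\C^{4\times4}=V$ be the space of diagonal matrices. The matrix $\Diag(z)$ has singular values $|z_j|$, and $\Phi(\Diag(z))=\mathrm{Re}\prod_jz_j$. Moreover, $D$ is the fixed space of the elements $(s,s)\in G$, where $s$ is a diagonal sign matrix of determinant one. At a generic point of $D$, the gradients of the five invariants $\sigma_1,\dots,\sigma_4,\Phi$ therefore lie in $D$. They are independent, and the orbit has codimension $32-27=5$. So the normal space of the orbit lies in $D$.

Let $v$ and $w$ be generic and satisfy \eqref{second}. We claim that $\langle v,w\rangle$ depends only on their orbits. We may assume that $v=\Diag(v_j)$, with $|v_j|=\sigma_j(v)$ and $\arg\prod_jv_j=\theta(v)$. Then $w=\Diag(w_j)$ is diagonal too. Every point $u=(1-s)v+sw$ with $0<s<1$ is generic. Otherwise $Xu=0$ for some $X\neq0$, and then
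\[
\langle Xv,Xw\rangle=-\frac{1-s}{s}\,\|Xv\|^2<0.
\]
Along the segment, the moduli of the diagonal entries thus stay positive and ordered, and the product of the entries stays in the upper half-plane. With $\theta_j:=\arg(w_j/v_j)\in(-\pi,\pi)$ and $\rho_j:=\sigma_j(v)\sigma_j(w)$, we obtain
\[
\langle v,w\rangle=\sum_j\rho_j\cos\theta_j,\qquad\sum_j\theta_j=\theta(w)-\theta(v)=:\Theta\in(-\pi,\pi).
\]

Stationarity under the diagonal torus of $\SU(4)$ says that $\rho_j\sin\theta_j$ is independent of $j$. So all $\theta_j$ have the sign of $\Theta$, and they vanish if $\Theta=0$. By symmetry, assume that $\Theta>0$. For $j\leq3$ we have $\sin\theta_j<\sin\theta_4$ and $\theta_j+\theta_4<\pi$, which forces $\theta_j<\pi/2$. Therefore
\[
\Theta=\theta_4+\sum_{j=1}^3\arcsin\Bigl(\frac{\rho_4}{\rho_j}\sin\theta_4\Bigr).
\]
The right-hand side is a concave function of $\theta_4\in[0,\pi]$, with the values $0$ and $\pi$ at the endpoints. It takes the value $\Theta<\pi$ only once. This determines all $\theta_j$ and proves the claim.

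On a generic orbit, the local maxima of $\langle\cdot,w\rangle$ are thus global when $w$ is generic. The same follows for every $w$: a nonglobal local maximizer $p$ becomes strict when $w$ is replaced by $w+\varepsilon p$, and a nonglobal local maximum then persists under small perturbations. By Lemma \ref{local}, generic orbits are $S_1$-sets. Condition iii) of Lemma \ref{equiv} passes from $Gv_k$ to $Gv$ when $v_k\to v$, so all orbits are $S_1$-sets.
\end{proof}

\subsection{Slice Calculus}

Submodules of $S_m$-modules are clearly $S_m$-modules. The following lemma lets us shrink the group as well.

\begin{lemma}\label{slice}
Every slice of an $S_m$-module is an $S_m$-module.
\end{lemma}

\begin{proof}
Let $N$ be the slice at $p$, let $a,b,c_1,\dots,c_m\in N$, and let $y\in\conv(G_pa)$. For $t>0$ we have $p+ty\in\conv(G(p+ta))$. Lemma \ref{equiv} iii) gives a point $x_t=g_t(p+ta)$ with
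\[
\langle x_t,c_i\rangle=t\langle y,c_i\rangle,\qquad\langle x_t,p+tb\rangle\geq\|p\|^2+t^2\langle y,b\rangle.
\]
In terms of $z_t:=(x_t-p)/t=(g_tp-p)/t+g_ta$, this reads
\[
\langle z_t,c_i\rangle=\langle y,c_i\rangle,\qquad\|z_t-b\|^2\leq\|a\|^2+\|b\|^2-2\langle y,b\rangle.
\]
In particular, $z_t$ is bounded. Along a sequence $t\to0$ we thus have $g_t\to h\in G_p$ and $z_t\to\tau+ha$, with $\tau\in\g p$. Since $\tau\perp N$, the limit satisfies $\langle ha,c_i\rangle=\langle y,c_i\rangle$ and $\langle ha,b\rangle\geq\langle y,b\rangle$. So $G_pa$ is an $S_m$-set. It is connected by Lemma \ref{local}, and hence equals $Ha$.
\end{proof}

To recognize slices that are not $S_1$-modules, we use the following invariant.

\begin{definition}
The {\em depth} $d(M)$ of an irreducible complex module $M$ with highest weight vector $v$ is the least $d$ such that $\cU^d_{\C}v=M$.
\end{definition}

\begin{lemma}\label{depth}
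Let $M$ have highest weight $\lambda$ and depth $d$.
\begin{itemize}
\item[i)] Depth is additive under outer tensor products.
\item[ii)] If $G$ is simple and $d=1$, then $M$ is the standard module of $\SU(p)$ or $\Sp(n)$, up to duality.
\item[iii)] $\lambda+\lambda^*$ is a sum of at most $d$ roots. In particular, if $G$ is classical and $M$ is self-dual, then $\|\lambda\|_1\leq d$, and in types $B$ and $D$ also $\lambda_1\leq d/2$.
\item[iv)] $d$ is even if $M$ is of real type, and odd if $M$ is of quaternionic type.
\end{itemize}
\end{lemma}

\begin{proof}
Part i) follows from $\cU^k_{\C}(v\otimes v')=\sum_{i+j=k}\cU^i_{\C}v\otimes\cU^j_{\C}v'$. In ii), the orbit of $v$ is open in a sphere, so $G$ is transitive on that sphere.

The space $\cU^k_{\C}v$ is stable under the Borel subalgebra. It therefore equals $M$ exactly when it contains a lowest weight vector, which gives iii). If $\beta$ is a nonzero invariant bilinear form, it also follows that $d$ is the least $k$ with $\beta(v,\cU^k_{\C}v)\neq0$. Modulo $\cU^{d-1}_{\C}$, the space $\cU^d_{\C}$ is spanned by $d$-th powers. So some $X$ satisfies $0\neq\beta(v,X^dv)=(-1)^d\beta(X^dv,v)$, which gives iv).
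\end{proof}

\begin{lemma}\label{tests}
Let $V$ be an $S_1$-module.
\begin{itemize}
\item[i)] $\Span(Gv)=\cU^2v$ for all $v\in V$.
\item[ii)] The nonzero characters of the one-dimensional summands of $V_{\C}$, taken up to sign and without repetition, are linearly independent.
\item[iii)] An irreducible summand $M$ of $V_{\C}$ that is not of real type has depth at most $2$ and has no nonconstant invariant complex polynomial.
\item[iv)] If $V=V'\otimes_{\R}V''$ is an irreducible outer tensor product with $\dim V',\dim V''\geq2$, then both groups are transitive on their spheres.
\end{itemize}
\end{lemma}

\begin{proof}
i) This is Kuiper's argument. Let $w\perp\cU^2v$ and $t\in\R$. Then
\[
\langle e^Xv,v+tw\rangle=\|v\|^2-\tfrac12\|Xv\|^2+O(\|X\|^3).
\]
Taking $X$ orthogonal to the isotropy algebra, we see that $v$ is a local maximizer of $\langle\cdot,v+tw\rangle$ on $Gv$. By Lemma \ref{local}, $t\langle gv,w\rangle\leq\|v\|^2-\langle gv,v\rangle$ for all $g$ and $t$. Hence $w\perp Gv$.

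ii) If $\chi_1,\dots,\chi_k$ are these characters, then $V$ contains $\bigoplus_j\C_{\chi_j}$. The real summands are pairwise inequivalent, so the orbit of $v=(1,\dots,1)$ spans this submodule. A relation $\sum_jn_j\chi_j=0$ would make $\mathrm i(n_1,\dots,n_k)$ orthogonal to $\cU^2v$.

iii) We may regard $M$ as an irreducible submodule of $V$, and i) gives $d(M)\leq2$. Suppose that $P$ is a nonconstant homogeneous invariant, and let $u$ maximize $|P|$ on the unit sphere. As $P$ is also invariant under $\exp(\mathrm i\g)$, we have $\|\exp(\mathrm iX)u\|\geq1$ for all $X\in\g$. The Hermitian product therefore satisfies $(Xu,u)=0$ for all $X\in\g$. It follows that $(XYu,u)=(YXu,u)=\overline{(XYu,u)}$. So $\mathrm iu$ is orthogonal to $\cU^2u$ in the real inner product, contrary to i).

iv) For unit vectors $x\in V'$ and $y\in V''$, the projection of $\cU^2(x\otimes y)$ onto $x^\perp\otimes y^\perp$ is $\g'x\otimes\g''y$. By i), $\g'x=x^\perp$ and $\g''y=y^\perp$.
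\end{proof}

For modules of real type, one slice will do most of the work.

\begin{lemma}\label{top}
Let $V$ be a nontrivial irreducible $S_1$-module of real type with highest weight $\lambda$. Then $d(V_{\C})\in\{2,4\}$. Suppose that the depth is $4$. Let $\mathfrak l$ be the centralizer of $\lambda$ in $\g$, and let $\h\subset\mathfrak l$ be the kernel of $\lambda$. Then $V$ has a slice $N$ with isotropy algebra $\h$, such that $N_{\C}$ contains the sum of all irreducible $\mathfrak l$-summands of $V_{\C}$ that have a weight $\mu$ for which
\begin{equation}\label{far}
\text{neither $\lambda-\mu$ nor $\lambda+\mu$ is zero or a root.}
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a highest weight vector, and let $p:=v+\bar v$. Lemma \ref{tests} i) gives $V_{\C}=\cU^2_{\C}v+\cU^2_{\C}\bar v$. By the proof of Lemma \ref{depth}, the spaces $\cU^i_{\C}v$ and $\cU^j_{\C}\bar v$ are orthogonal in the Hermitian product when $i+j<d$. If $d\geq6$, these two facts give $\cU^3_{\C}v=\cU^2_{\C}v$, and hence $d\leq2$. Since $d$ is even and positive, it is $2$ or $4$.

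Let $d=4$. Then $Xp=0$ is equivalent to $Xv=0$, so the isotropy algebra of $p$ is $\h$. As $\h$-modules, $\cU^1_{\C}v/\C v$ and $\cU^1_{\C}\bar v/\C\bar v$ are the sums of the negative and of the positive root spaces outside $\mathfrak l_{\C}$. Hence $(\R p+\g p)_{\C}\cong\cU^1_{\C}v\oplus\cU^1_{\C}\bar v$, and $N_{\C}$ is isomorphic to the complement of this $\mathfrak l$-module in $V_{\C}$. No weight of $\cU^1_{\C}v\oplus\cU^1_{\C}\bar v$ satisfies \eqref{far}.
\end{proof}

Recall that every $\mathfrak l$-dominant weight $\mu$ in the Weyl group orbit of $\lambda$ is the highest weight of an $\mathfrak l$-summand of $V_{\C}$. We denote this summand by $M_\mu$. From now on we apply Lemma \ref{tests} to iterated slices without further reference to Lemma \ref{slice}.

\subsection{Modules with a Complex Structure}

\begin{proposition}\label{complex}
Let $V$ be an irreducible $S_1$-module that is not of real type. Then $V$ is polar, or $G$ is not simple and $V$ has the same orbits as a member of {\rm(A)} or {\rm(C)}.
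\end{proposition}

\begin{proof}
The module $V$ is a complex tensor product of nontrivial irreducible modules of simple groups, and the central torus acts trivially or as the circle of scalars. Since $d(V)\leq2$, there are at most two factors. If there is none, then $V=\C$ is polar.

{\em One factor.} If the factor is quaternionic, it has depth $1$, and $G$ is transitive on the sphere. If it is of real type, then the circle acts and $V=\R^2\otimes V_0$. By Lemma \ref{tests} iv) and \eqref{spheres}, $V$ is then polar or is the module $\R^2\otimes\R^{16}$ of (A).

Otherwise $\lambda\neq\lambda^*$, and $\lambda+\lambda^*$ is a sum of at most two roots. There are three types to consider.
\begin{itemize}
\item In type $A_l$, the weight $\lambda=\sum_ia_i\omega_i$ has $\|\lambda+\lambda^*\|_1=2\sum_ia_i\min(i,l+1-i)\leq4$. Up to duality, this leaves $\C^{l+1}$, $S^2\C^{l+1}$ and $\Lambda^2\C^{l+1}$.
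\item In type $D_l$ with $l\geq5$ odd, $\lambda_l\neq0$ and $\lambda+\lambda^*=2(\lambda_1,\dots,\lambda_{l-1},0)$. This leaves $\C^{16}$ for $\Spin(10)$.
\item In type $E_6$ we have $\|\lambda+\lambda^*\|^2\leq8$, while $\|\omega_1+\omega_6\|^2=4$ and $\|\omega_i+\omega_i^*\|^2\geq8$ for $2\leq i\leq5$, with equality only for $\omega_2=\omega_2^*$. Fundamental weights have positive inner products, so this leaves $\C^{27}$.
\end{itemize}
With the circle, these are isotropy representations of Hermitian symmetric spaces. Without it, $\C^{l+1}$, $\Lambda^2\C^{2k+1}$ and $\C^{16}$ are polar. The others have the determinant, the Pfaffian or a cubic form as an invariant, contrary to Lemma \ref{tests} iii).

{\em Two factors.} Both are standard modules. For $\SU(p)\times\SU(q)$ the module is polar, unless $p=q$ and the circle is absent, in which case the determinant is invariant. For $\Sp(n)\times\Sp(n')$ with $n,n'\geq2$, the circle must act, and $V=\R^2\otimes(\Hq^n\otimes_{\Hq}\Hq^{n'})$ violates Lemma \ref{tests} iv).

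There remain $\Un(p)\times\Sp(n)$ with $p\geq2$ and $\SU(p)\times\Sp(n)$ with $p\geq3$, where $n\geq2$. Let $k\leq\min(p,n)$. Take $v=\sum_{j\leq k}s_j\,u_j\otimes f_j$, where the $s_j>0$ are distinct, the $u_j\in\C^p$ are orthonormal, and the $f_j\in\C^{2n}$ are orthonormal and span an isotropic subspace. In $\Un(p)\times\Sp(n)$, the isotropy group of $v$ is $\Un(1)^k\times\Un(p-k)\times\Sp(n-k)$. It acts on $u_j$ and $f_j$ by characters $\varepsilon_j$ and $-\varepsilon_j$. Put $E:=\C^{p-k}$ and $F:=\C^{2n-2k}$. Up to trivial summands, the tangent space of the orbit is the real module
\[
\bigoplus_{i<j}\bigl(2\,\C_{\varepsilon_i-\varepsilon_j}\oplus\C_{\varepsilon_i+\varepsilon_j}\bigr)\oplus\bigoplus_j\bigl(\C_{2\varepsilon_j}\oplus(E\otimes\C_{-\varepsilon_j})\oplus(F\otimes\C_{\varepsilon_j})\bigr).
\]
Subtracting it from $V$, we find, again up to trivial summands,
\begin{equation}\label{upsp}
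N=\bigoplus_{i<j}\C_{\varepsilon_i+\varepsilon_j}\;\oplus\;\bigoplus_j(E\otimes\C_{\varepsilon_j})\;\oplus\;(E\otimes F).
\end{equation}
For $k<p$ the same formula holds for $\SU(p)\times\Sp(n)$, with the determinant condition imposed on the isotropy group. We can now exclude three cases.
\begin{itemize}
\item For $\SU(3)\times\Sp(n)$, take $k=2$. Then $E=\C_{-\varepsilon_1-\varepsilon_2}$, and $N$ contains the dependent characters $\varepsilon_1+\varepsilon_2$, $-\varepsilon_1$, $-\varepsilon_2$.
\item For $\SU(4)\times\Sp(n)$, the Pfaffian of the symplectic Gram matrix is invariant.
\item For $n\geq3$, and either $\Un(p)$ with $p\geq4$ or $\SU(p)$ with $p\geq5$, take $k=3$ and then a second slice at a nonzero vector of $E\otimes\C_{\varepsilon_1}$. The $\varepsilon_j$ remain independent on its isotropy algebra. The corresponding line in $E\otimes\C_{\varepsilon_2}$ has the character $\varepsilon_2-\varepsilon_1$, which is the difference of the characters $\varepsilon_2+\varepsilon_3$ and $\varepsilon_1+\varepsilon_3$.
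\end{itemize}
The groups that are left are $\Un(2)\times\Sp(n)$, $\Un(3)\times\Sp(n)$, $\Un(p)\times\Sp(2)$ with $p\geq4$, and $\SU(p)\times\Sp(2)$ with $p\geq5$. The last has the same orbits as $\Un(p)\times\Sp(2)$, because a $p\times4$ matrix then has rank less than $p$.
\end{proof}

\subsection{Modules of Real Type}

Here the central torus acts trivially, so we may assume that $G$ is semisimple. Among the self-dual irreducible modules of simple groups, the quaternionic ones are the following \cite[Ch.~VIII]{Bourbaki}:
\begin{itemize}
\item those with half-integral $\lambda$ in types $A_{2k-1}$ with $k$ odd, $B_l$ with $l\equiv1,2\pmod4$, and $D_l$ with $l\equiv2\pmod4$,
\item those with $\|\lambda\|_1$ odd in type $C_l$,
\item those with $\lambda$ outside the root lattice in type $E_7$.
\end{itemize}

\begin{proposition}\label{simple}
A nontrivial irreducible $S_1$-module of real type of a simple group is polar.
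\end{proposition}

\begin{proof}
By Lemmas \ref{top} and \ref{depth}, $2\lambda$ is a sum of at most four roots.

{\em Suppose first that $\lambda$ lies in the root lattice.} If $\lambda$ is a root, then $V$ is the adjoint module, $\R^{2l+1}$ for $B_l$, $\R^7$ for $\Gt$, or the isotropy module of $\SU(2l)/\Sp(l)$ or $\mathrm E_6/\mathrm F_4$. All of these are polar. If $\lambda$ is not a root, then it dominates the highest root, except when $G$ has type $C_l$ and $\lambda=(1,\dots,1)$. In the exceptional case, $\|\lambda\|_1\leq4$ gives $\lambda=(1,1,1,1)$. For $l=4$ this is the isotropy module of $\mathrm E_6/\Sp(4)$, and $l\geq5$ is excluded below.

In the remaining cases every root is a weight, so no root vector annihilates the zero weight space. The isotropy algebra of a generic real vector of weight zero is thus the Cartan subalgebra. Its slice contains every nonzero weight that is not a root, and by Lemma \ref{tests} ii) these weights are independent up to sign. In particular, the Weyl group orbit of the self-dual weight $\lambda$ has at most $2l$ elements, where $l$ is the rank. Up to triality and isomorphisms in low rank, this means that $\lambda=ce_1$ in type $B_l$, $C_l$ or $D_l$.

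In types $B_l$ and $D_l$ we obtain $c=2$, the polar module of traceless symmetric matrices. In type $C_l$ we obtain $c=4$. For $l=1$ this is the polar module $\R^5$ of $\SO(3)$. For $l\geq2$ the weights $4e_1$, $4e_2$, $3e_1+e_2$ are dependent.

{\em Suppose next that $\lambda$ lies outside the root lattice.} Since $V$ is of real type, $G$ has type $A_{2k-1}$ with $k\geq4$ even, or type $B_l$ or $D_l$ with $l\geq3$. For $D_4$ we may assume by triality that $\lambda$ is integral. The bounds of Lemma \ref{depth} iii) leave the following candidates:
\begin{itemize}
\item $\Lambda^4\C^8$ for $A_7$, and the half-spin modules for $D_8$,
\item the spin modules for $B_3,B_4,B_7,B_8$,
\item $\lambda=(\frac32,\frac12,\dots,\frac12)$ and $\lambda=(\frac32,\frac32,\frac12,\dots,\frac12)$ for $B_3,B_4$,
\item $\lambda=(1)$ and $\lambda=(2,1)$ for $D_l$, and $\lambda=(1,1,1)$ for $D_l$ with $l\geq4$.
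\end{itemize}
The modules in the first line are the isotropy modules of $\mathrm E_7/\SU(8)$ and $\mathrm E_8/\Spin(16)$. For the spin modules of $B_3,B_4$ and the vector module of $D_l$, the group is transitive on the sphere.

All other candidates have $\|\lambda\|_1>2$, hence depth $4$, and we exclude them by Lemma \ref{top}. In the following table, $\mu$ satisfies \eqref{far} and $M_\mu$ is not of real type.
\[
\begin{array}{llll}
G&\lambda&\mu&M_\mu\\ \hline
C_l,\ l\geq5&(1,1,1,1)&(1,1,0,-1,1)&\C^{20}\otimes\C^{2l-8}\\[2pt]
B_7,B_8&(\frac12,\dots,\frac12)&(\frac12,\dots,\frac12,-\frac12,-\frac12,-\frac12)&(\Lambda^3\C^l)^*\\[2pt]
B_3,B_4&(\frac32,\frac32,\frac12,\dots,\frac12)&(\frac32,-\frac32,\frac12,\dots,\frac12)&S^3\C^2\\[2pt]
D_l,\ l\geq4&(1,1,1)&(1,1,-1)&(S^2\C^3)^*
\end{array}
\]
Here $\C^{20}$ is the module of $\SU(4)$ with highest weight $(1,1,0,-1)$. In the first three rows, Lemma \ref{depth} gives $d(M_\mu)\geq3$. In the last row, $H$ acts on $M_\mu$ through $\SU(3)$ and preserves the determinant. Each row contradicts Lemma \ref{tests} iii).

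For $D_l$ with $\lambda=(2,1)$, the weights $(2,-1)$ and $(1,-2)$ satisfy \eqref{far} and define one-dimensional summands. On $\h=\R(1,-2)\oplus\mathfrak{so}(2l-4)$ their characters are in the ratio $4:5$, contrary to Lemma \ref{tests} ii).

Finally, let $G$ have type $B_l$ with $l\in\{3,4\}$ and $\lambda=(\frac32,\frac12,\dots,\frac12)$. Then $\mathfrak l=\mathfrak u(1)\oplus\mathfrak u(l-1)$ and $V_{\C}\oplus\Sigma=\C^{2l+1}\otimes\Sigma$, where $\Sigma$ is the spin module. Under $\mathfrak l$,
\begin{align*}
\C^{2l+1}&=\C_{e_1}\oplus\C_{-e_1}\oplus\C_0\oplus\C^{l-1}\oplus(\C^{l-1})^*,\\
\Sigma&=(\C_{e_1/2}\oplus\C_{-e_1/2})\otimes\Lambda^{\bullet}\C^{l-1}\otimes{\det}^{-1/2}.
\end{align*}
Each of the characters $\mu_\pm:=\frac12e_1\pm\frac12(e_2+\dots+e_l)$ occurs as a one-dimensional summand three times in the tensor product and once in $\Sigma$. It thus occurs twice in $V_{\C}$. In $\cU^1_{\C}v\oplus\cU^1_{\C}\bar v$ the weight $\mu_+$ occurs once and $\mu_-$ does not occur. By the proof of Lemma \ref{top}, both characters occur in $N_{\C}$. The centre of $\h$ is spanned by $(1-l,3,\dots,3)$, where they take the values $l-1$ and $-2(l-1)$. This again contradicts Lemma \ref{tests} ii).
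\end{proof}

\begin{proposition}\label{product}
An irreducible $S_1$-module of real type on which at least two simple factors act nontrivially is polar or belongs to {\rm(A)}, {\rm(B)} or {\rm(C)}.
\end{proposition}

\begin{proof}
The module $V_{\C}$ is a tensor product of self-dual modules of simple groups, whose depths add up to $2$ or $4$. The depths $(1,1)$ give the polar module $\Hq^n\otimes_{\Hq}\Hq^{n'}$. Otherwise the depths are $(1,3)$, or the factors can be collected into two modules of depth $2$.

{\em Depths $(1,3)$.} Here $G=\Sp(n)\times K$ and $\lambda=\delta_1+\lambda'$, where $\pm\delta_j$ are the weights of $\C^{2n}$. The weight $\lambda'$ belongs to a nonstandard quaternionic module of the simple group $K$, and $2\lambda'$ is a sum of at most three roots. For classical $K$, the bound $\|\lambda'\|_1\leq3$ leaves $\Lambda^3\C^6$ for $A_5$, the spin or half-spin modules for $B_5$, $B_6$, $D_6$, and the weights $(3)$, $(2,1)$, $(1,1,1)$ for $C_l$.

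For $E_7$, the bound $\|2\lambda'\|^2\leq18$ leaves $\omega_7$ and $\omega_2$. We have $\|2\omega_2\|^2=14$, while a sum of two roots, or of three distinct roots, has squared length at most $12$. So $2\omega_2$ would have the form $2\alpha+\gamma$, and the root $\gamma$ would be twice a weight. This is impossible, and so $\lambda'=\omega_7$.

We apply Lemma \ref{top} with $\mu=\delta_1+\mu'$ as follows.
\[
\begin{array}{llll}
K&\lambda'&\mu'&M_\mu\\ \hline
B_6&(\frac12,\dots,\frac12)&(\frac12,\frac12,\frac12,-\frac12,-\frac12,-\frac12)&\Lambda^3\C^6\\[2pt]
C_l,\ l\geq2&(3)&(0,3)&S^3\C^{2l-2}\\[2pt]
C_l,\ l\geq4&(1,1,1)&(1,0,-1,1)&\mathfrak{sl}_3\otimes\C^{2l-6}
\end{array}
\]
Each $M_\mu$ is a nonstandard quaternionic module of $[\h,\h]$. It has depth at least $3$, contrary to Lemma \ref{tests} iii). For $C_l$ with $\lambda'=(2,1)$, take $\mu'=(-2,1)$, $(1,-2)$ and $(-1,2)$. As $\delta_1=-\lambda'$ on $\h$, we obtain the dependent characters $(-4,0)$, $(-1,-3)$ and $(-3,1)$.

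This leaves $K=\SU(2)$, $\Sp(3)$, $\SU(6)$, $\Spin(11)$, $\Spin(12)$ and $\mathrm E_7$. For $n=1$, the group $\Spin(11)$ gives a member of (C), and the others give the isotropy modules of the five exceptional quaternion-K\"ahler symmetric spaces. For $n\geq2$, the group $\SU(2)$ gives a member of (A). For the other five groups, the module of $K$ has a summand $S^2\C^3$, $\C^3\otimes\C^3$, $\Lambda^2\C^5$, $\Lambda^2\C^6$ or $\C^{27}$, respectively, under the centralizer of $\lambda'$. Its tensor product with the module $\C^{2n-2}$ of $\Sp(n-1)$ satisfies \eqref{far}, is not self-dual and has depth at least $3$. These cases are therefore excluded.

{\em Two modules of depth $2$.} By Lemma \ref{depth} iv), we have $G=G'\times G''$ and $V=V'\otimes_{\R}V''$, with factors of real type. By Lemma \ref{tests} iv), both groups appear in \eqref{spheres}. Two orthogonal groups give a polar module. The slice at $x\otimes y$ is $x^\perp\otimes y^\perp$, with the product of the two isotropy groups acting.

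Let $G'=\Gt$. If $y^\perp$ has a nontrivial summand $Y$ of real type, then $\C^3\otimes Y_{\C}$ is not self-dual and has depth at least $3$. If $G''=\Gt$, then the summand $\C^3\otimes\C^3$ has an invariant determinant. By \eqref{spheres}, only $G''=\SO(3)$ is left, which gives a member of (B).

Let $G'=\Spin(7)$. The previous paragraph shows that $G''\neq\Gt$. Applied to the slice, it also shows that $y^\perp$ has no summand of real type of dimension greater than $3$. So $G''=\SO(3)$, which is polar, or $G''=\SO(4)$, which gives a member of (B).

It remains to exclude $G'=\Spin(9)$ and $G'=\Sp(n)\Sp(1)$ with $n\geq2$, where $G''$ is neither $\Gt$ nor $\Spin(7)$. Write $\lambda=\lambda'+\lambda''$ and $\mathfrak l=\mathfrak l'\oplus\mathfrak l''$. In both cases $V'_{\C}$ has an $\mathfrak l'$-summand $P$ of depth one. For $\Spin(9)$ it is $\C^4$, with the weights $\lambda'-e_i$. For $\Sp(n)\Sp(1)$, where $\lambda'=\delta_1+\varepsilon$, it is $\C^{2n-2}$, with the weights $\varepsilon\pm\delta_j$, $j\geq2$.

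If $G''$ is $\SO(p)$ with $p\geq5$ or $\Spin(9)$, then $V''_{\C}$ has the $\mathfrak l''$-summand $\C^{p-2}$ or $\Lambda^2\C^4$. Its product with $P$ satisfies \eqref{far}, is not of real type and has depth at least $3$, which is impossible. If $G''=\Sp(n')\Sp(1)$ with $n'\geq2$, then by symmetry we may assume that $G'=\Sp(n)\Sp(1)$. Collecting the factors as $(\Hq^n\otimes_{\Hq}\Hq^{n'})\otimes\R^4$ then contradicts Lemma \ref{tests} iv).

Finally, let $G''$ be $\SO(3)$ or $\SO(4)$. Then $\mathfrak l''$ is abelian, and the weights of $V''_{\C}$ are $\pm\lambda''$ and $\pm\eta$. Here $\eta=0$ for $\SO(3)$, and $\eta$ is independent of $\lambda''$ for $\SO(4)$. By Lemma \ref{top}, $N_{\C}$ contains
\[
\C_{\lambda''-\lambda'},\qquad P\otimes\C_{-\lambda''},\qquad P\otimes\C_{\pm\eta},
\]
and the first character equals $2\lambda''$ on $\h$. The module $P\otimes\C_{-\lambda''}$ is not of real type, so we may take a second slice at its highest weight vector. The isotropy algebra of this vector projects onto $\mathfrak l''$, since $[\mathfrak l',\mathfrak l']$ acts transitively on the sphere of $P$. It preserves the highest weight line of $P$ and acts on it by the character $\lambda''$. The second slice therefore contains the characters $2\lambda''$ and $\lambda''\pm\eta$, contrary to Lemma \ref{tests} ii).
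\end{proof}

\subsection{Proof of the Classification}

We can now prove Theorem \ref{main}.

\begin{proof}
Polar modules are $S_1$-modules by Example \ref{polar}. The orbits of the members of (A) are taut \cite{GT2}, so they have the two-piece property and Lemma \ref{local} applies. The second member of (B) is Example \ref{cayley}. By \eqref{spheres}, the first member is its slice at a matrix of rank one, so Lemma \ref{slice} applies. Together with Propositions \ref{complex}, \ref{simple} and \ref{product}, this proves ii) and iii).

In view of Example \ref{polar}, part i) follows once we show that no member of (A), (B) or (C) is an $S_2$-module. A circle is not an $S_2$-set, by Lemma \ref{equiv} iv). It is thus enough to find a slice that contains a nonzero character.
\begin{itemize}
\item For $\Un(p)\times\Sp(n)$ with $p,n\geq2$, use \eqref{upsp} with $k=2$.
\item For $\SO(2)\times\Spin(9)$ on $\C^{16}$, take the slice at a highest weight vector. It contains the lowest weight line, on which the isotropy algebra acts by a nonzero character.
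\item For $\Sp(n)\times\SU(2)$, where $\lambda=\delta_1+3e_1$, Lemma \ref{top} with $\mu=\delta_1-e_1$ gives the character $-4e_1$.
\item For the members of (B), Lemma \ref{top} with $\mu=\lambda''-\lambda'$ gives the character $2\lambda''$.
\end{itemize}
Only $\Sp(1)\times\Spin(11)$ is left. Here Lemma \ref{top} gives a slice in which $\h\cong\mathfrak u(5)$ acts on $\Lambda^3\C^5\oplus\Lambda^4\C^5$. The slice at a nonzero vector of $\Lambda^4\C^5$ contains the module $\Lambda^2\C^4\otimes\C$ of $\SU(4)\times\Un(1)$. This is $\R^6\otimes\R^2$, which is polar with a root of multiplicity one. By Example \ref{polar} it is not an $S_2$-module.
\end{proof}

\subsection{Application to Generalized Numerical Ranges}

A linear image of an orbit in $\R^k$ is called a $k$-dimensional generalized numerical range. The Toeplitz--Hausdorff Theorem says that the planar ranges of the orbit of Hermitian rank-one projections are convex. Theorem \ref{main} limits how far this statement extends.

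\begin{corollary}
Let a compact connected Lie group $G$ act orthogonally and irreducibly on $V$, with $\dim V>2$.
\begin{itemize}
\item[i)] All planar ranges of an orbit are convex if and only if the orbit has the two-piece property.
\item[ii)] All planar ranges of all orbits are convex if and only if $V$ is an $S_1$-module. This holds for the members of {\rm(B)}, and for simple $G$ it holds exactly when $V$ is polar.
\item[iii)] If $k\geq3$ and all $k$-dimensional ranges of all orbits are convex, then $V$ is polar and $k\leq m(V)+1$. In particular, $k\leq9$ unless $G$ is transitive on the unit sphere.
\end{itemize}
\end{corollary}

\begin{proof}
Convex sets are homogenization-convex. By Lemma \ref{equiv}, an orbit whose $k$-dimensional ranges are convex is therefore an $S_{k-1}$-set. With Lemma \ref{local}, this gives the necessity in i). The sufficiency is \cite[Theorem 5.1]{Luan}. Parts ii) and iii) now follow from Lemma \ref{local} and Theorem \ref{main}.
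\end{proof}

By Lemma \ref{local}, the cases left open come down to one question: for a member of (C), is every local maximum of $g\mapsto\langle gv,w\rangle$ global?

\end{document}
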